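# Infinitely Many Shocks in Optimal Boundary Control of Scalar Balance Laws with State Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a tracking problem for a scalar balance law with strongly convex flux, bounded measurable inflow controls and a pointwise upper bound on the terminal state. The source term is small and vanishes near the inflow boundary, and the inflow is charged at a small price that decreases in time. The target and the bound are smooth, attainable without shocks, and cross transversally. We prove that every optimal state has infinitely many shocks at the final time and that every optimal control switches infinitely often. Near each crossing the shocks accumulate geometrically, with a ratio that we compute. The assumptions are stable under perturbation, so having finitely many shocks is not a generic property of optimal entropy solutions. For conservation laws we find a second open set of such problems, which have no state constraint and include strictly convex control costs. Finally, in the first setting, Moreau–Yosida regularization with parameter $\gamma$ creates at least of order $1/\gamma$ shocks where the true optimum is smooth, and its controls do not converge in $L^1$ to an optimal control.

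**Key words.** optimal control, scalar balance law, state constraints, Fuller phenomenon, generic regularity, Moreau–Yosida

**AMS subject classifications.** 49K20, 49N60, 35L65, 35L67

## 1. Introduction

This paper is concerned with the structure of the solutions of

$$\text{(P)}\qquad \min\ J(u):=\int_a^b\psi(x,y(T,x;u))\,dx+\kappa\int_0^Tp(t)f(u(t))\,dt,$$

where $\kappa>0$ and $y$ is the entropy solution of the initial-boundary value problem

$$y_t+f(y)_x=g(t,x,y)\ \text{ on }(0,T)\times(0,\infty),\qquad y(0,\cdot)=u_0,\qquad y(\cdot,0+)=u.\tag{1}$$

The control ranges over $U_{ad}:=\{u\in L^\infty(0,T):u_-\le u\le u_+\}$, and the state has to satisfy

$$y(T,x)\le\bar y(x)\quad\text{for a.a. }x\in(a,b).\tag{2}$$

The function $p$ is the price of a unit of inflow. For Burgers' equation and $p(t)=e^{-t}$, the second term of $J$ is a discounted Tikhonov term.

Schmitt and Ulbrich [18] derived optimality conditions for state constrained problems of this type and proved convergence of the Moreau–Yosida regularization of [9]. Their controls are piecewise $C^1$ with a prescribed number of switching points. Their optimality conditions assume a nondegenerate optimal state, which in particular has finitely many shocks at time $T$. Related structural assumptions underlie [5, 15, 19]. They are plausible in view of Schaeffer's theorem [17], by which generic smooth data produce finitely many shocks.

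An optimal control, however, need not be a generic datum. Bressan and Nguyen [4] found an open set of problems in which two shocks of the optimal solution merge exactly at time $T$. They left open whether optimal solutions generically have finitely many shocks [4, (Q1)]. Their control acts in the source term. We answer the corresponding question for boundary control, and the answer is negative.

Our assumptions are (A1)–(A3) below, together with smallness of $\kappa$ and $g$. In essence, $p'<0$, and the target and the bound are attainable without shocks and cross transversally. We prove the following.

- Every optimal state has infinitely many shocks, and every optimal control has infinite total variation. On a fixed compact subinterval of $(a,b)$ containing the crossings, the shocks accumulate at exactly one point near each crossing (Theorem 7).
- The accumulation is asymptotically self-similar, with an explicit ratio (Theorem 8).
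- The state constraint is the cause. If it is dropped or penalized, that subinterval contains finitely many shocks. The penalized controls nevertheless stay at a fixed $L^1$ distance from all solutions of (P) (Theorem 12).

For $g=0$ we also obtain infinitely many shocks on an open set of problems without state constraint, in which the control cost may be perturbed nonlinearly (Theorem 11). None of this contradicts [18]. It shows that, for these data, no class of controls with finitely many switchings contains a minimizer over $U_{ad}$.

The mechanism is as follows. A shock absorbs an interval of boundary times, of length $\delta$ say, in which the control can be rearranged without changing the terminal state. Postponing the inflow there saves an amount of order $\kappa\delta^2$. The shock causes a loss of order $\delta^3$ where (2) is inactive, and of order $\mu\delta^2$ where (2) is active with multiplier $\mu$. Hence shocks pay off where $\mu$ is below a positive threshold, and they shrink to zero as the threshold is approached.

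For ordinary differential equations, infinitely many switchings go back to Fuller [8], their stability under perturbation to Kupka [11] (see also [20]), and their occurrence at state constraints to Robbins [16]. We describe terminal states by the monotone map to the feet of their characteristics, as in [1, 2]. The freedom in the data absorbed by a shock is known from inverse design [6]. Comparing planar curves through an area integral is the idea of Miele's method [14].

Section 2 describes the solutions of (1) by monotone curves. Section 3 determines the optimal curves, and section 4 treats the regularized problems. The construction of the comparison controls is deferred to Appendix A.

## 2. The initial-boundary value problem

### 2.1. Notion of a solution and basic assumptions

Solutions of (1) are entropy solutions in the sense of [3, 10]. They exist, are unique, and depend $L^1$-continuously on the data. We use the following assumptions.

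**(A1)** $f\in C^\infty(\mathbb R)$, $\inf f''>0$, $f'(u_-)>0$, $0<a<b<f'(u_-)T$ and $u_-\le u_0\le u_+$. The source $g$ is smooth, is bounded together with its derivatives, and vanishes for $x\le\varepsilon_g$, where $\varepsilon_g\in(0,a)$ is fixed.

**(A2)** $\psi$ is smooth with $\inf\psi_{yy}>0$, and $p\in C^\infty([0,T])$ satisfies $p'<0$. The minimizer of $\psi(x,\cdot)$ is denoted by $y_d(x)$.

**(A3)** $y_d$ and $\bar y$ are smooth on $[a,b]$ with values in $(u_-,u_+)$. The functions $x/f'(y_d(x))$ and $x/f'(\bar y(x))$ have positive derivatives. The difference $y_d-\bar y$ has $N\ge1$ zeros $x_1,\dots,x_N$, all simple and contained in $(a,b)$.

The monotonicity condition in (A3) is the strict form of the attainability condition in [2]. Every nonincreasing profile satisfies it.

CONVENTION 1. We fix $a<a''<a'<b'<b''<b$ with all $x_j\in(a',b')$ and write $\|g\|:=\|g\|_{C^4}$. Throughout, $\kappa$ and $\|g\|$ are sufficiently small, depending on the other data and on these intervals. The letters $C$ and $m$ denote positive constants that may change from line to line and do not depend on $\kappa$, $g$ or the control. We set

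$$v_\pm:=f(u_\pm),\qquad v(z):=f(u(T-z)),\qquad r(z):=p(T-z).$$

Thus $z$ is the time remaining until $T$, and $r'>0$.

Since $g$ is small, all characteristic speeds are positive. The boundary datum is therefore attained, and $u_0$ does not influence $y(T,\cdot)$ on $(0,b]$.

### 2.2. Structure of the solution

Consider the characteristics $\dot\xi=f'(w)$, $\dot w=g(t,\xi,w)$ that leave $(T-z,0)$ with initial values in a fixed small neighborhood of $[u_-,u_+]$. They form a centered rarefaction wave $\mathcal Y(z;t,x)$. For $x\le\varepsilon_g$, and for all $x$ if $g=0$,

$$\mathcal Y(z;t,x)=(f')^{-1}\Big(\frac{x}{t-T+z}\Big).\tag{3}$$

For $\varepsilon_g\le x\le b$, smooth dependence and the implicit function theorem show that $\mathcal Y$ is well defined and $C^4$-close to (3). In particular $\mathcal Y_z<0$.

Let $\chi_{z,x}$ be the characteristic from $(T-z,0)$ to $(T,x)$. Denote its terminal value by $Y(z,x)$ and the flux of its initial value by $q(z,x)$. Then

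$$k:=-Y_z>0,\qquad q_x>0,\qquad q_z<0.$$

For $g=0$ we have $q=f(Y)$ and $q_x=k$. If $z<z'$, then $\chi_{z,x}$ is faster than $\chi_{z',x'}$ at any common point. So these curves meet at most once, and they do not meet before time $T$ if $x\le x'$.

We recall from Dafermos [7] that the minimal and maximal backward characteristics through a point are genuine. They solve the characteristic system with the left and right limits of $y$ as end values, and the two traces of $y$ agree along them. Distinct genuine characteristics can meet only at their end points. Consequently every control determines a nondecreasing function $Z$ on $(0,b]$, with one-sided limits $Z_\pm$, such that

$$y(T,x\pm)=Y(Z_\pm(x),x).\tag{4}$$

Let $X$ be the nondecreasing generalized inverse of $Z$, with $X(Z_+(b)+):=b$.

A nonempty interval $(Z_-(x),Z_+(x))$ is called a *funnel with level* $x$. The funnels correspond one-to-one to the shocks of $y(T,\cdot)$, and $X$ equals the level on each of them. A point $s\in(0,Z_+(b)]$ that lies in no funnel is called a *node*. For a node $s$ and $x\in[X(s-),X(s+)]$, the curve $\chi_{s,x}$ is a genuine characteristic of $y$.

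Fix a small $\nu>0$ and put

$$\mathcal K:=\{(z,x):a\le x\le b,\ v_-+\nu\le q(z,x)\le v_+-\nu\}.$$

An interval $I=(z_1,z_2)$ with a level $x$ is called *admissible* if $\bar I\times\{x\}\subset\mathcal K$ and $\delta:=z_2-z_1\le\delta_0$.

PROPOSITION 2. *Let (A1) and (A2) hold, and let $\delta_0$ and $\|g\|$ be small. For $g=0$ one may instead take $\nu=0$ and $\delta_0=\infty$.*

*(i) The values $q(Z_\pm(x),x)$ lie in $[v_-,v_+]$. They equal $v(Z_\pm(x))$ whenever $Z_\pm(x)$ is a Lebesgue point of $v$. In particular, $v(z)=q(z,X(z))$ at almost every node. If $f(u_n)\to f(u)$ weak-$*$, then $y(T,\cdot;u_n)\to y(T,\cdot;u)$ in $L^1(a,b)$.*

*(ii) For each admissible $(I,x)$ there is $\sigma\in I$ such that the* pulse

$$v^\sigma:=v_+\ \text{ on }(z_1,\sigma),\qquad v^\sigma:=v_-\ \text{ on }(\sigma,z_2)$$

*has the following property. If $I$ is a funnel with level $x$ of some control, then replacing $v$ by $v^\sigma$ on $I$ leaves $y(T,\cdot)$ unchanged and strictly lowers $\int rv\,dz$, unless $v=v^\sigma$ a.e. on $I$. Moreover,*

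$$G(z_1,z_2,x):=\kappa\int_Ir(z)\big(q(z,x)-v^\sigma(z)\big)\,dz=\kappa\delta^2\,\Gamma(z_1,z_2,x),\tag{5}$$

*where $\Gamma$ is smooth up to $z_1=z_2$, $\|\Gamma\|_{C^1}\le C$, and*

$$\Gamma(z,z,x)=\frac{r'(z)}2\,\frac{(v_+-q(z,x))(q(z,x)-v_-)}{v_+-v_-}.\tag{6}$$

*(iii) Let $s<s'$ be nodes of a control. Let $\tilde X:(s,s')\to[X(s-),X(s'+)]$ be nondecreasing with graph in $\mathcal K$. Select disjoint intervals on which $\tilde X$ is constant and which are admissible with these levels. Replace $v$ by the corresponding pulses on the selected intervals and by $q(z,\tilde X(z))$ on the rest of $(s,s')$. Then the new terminal state on $(a,b)$ is given by (4), with $X$ replaced by $\tilde X$ on $(s,s')$.*

*Proof.* See Appendix A. □

## 3. The optimal control problem

Unless stated otherwise, (A1)–(A3) hold in this section. A solution always means a global minimizer.

### 3.1. Existence of optimal solutions

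Define $Z_d$ and $\bar Z$ by $Y(Z_d(x),x)=y_d(x)$ and $Y(\bar Z(x),x)=\bar y(x)$. For $g=0$ these are the functions in (A3). Hence their derivatives lie in $[m,C]$. We choose $\nu$ so that $v_-+2\nu\le q\le v_+-2\nu$ on both graphs, and we put

$$\bar X:=\bar Z^{-1},\qquad Z^0:=\max\{Z_d,\bar Z\}.$$

The constraint (2) is equivalent to $Z\ge\bar Z$ on $(a,b)$.

LEMMA 3. *Problem (P) has a solution. Every solution satisfies $|Z_\pm-Z^0|\le C\kappa^{1/3}$ on $[a'',b'']$.*

*Proof.* By Proposition 2(i), the constant flux $v_-+\nu$ produces the curve $\{q=v_-+\nu\}$. Apply Proposition 2(iii) to it with $s=Z^0(a)$, $s'=Z_+(b)$ and $\tilde X=(Z^0)^{-1}$, continued by the constant $b$. This gives a feasible control with terminal state $y^0:=\min\{y_d,\bar y\}$. Existence now follows from weak-$*$ compactness of the fluxes $f(u)$ and Proposition 2(i).

For $y\le\bar y$ we have $\psi_y(x,y^0)(y-y^0)\ge0$. Comparing a solution with the control just constructed therefore gives

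$$m\|y(T,\cdot)-y^0\|_{L^2(a,b)}^2\le\int_a^b\big(\psi(x,y(T,x))-\psi(x,y^0(x))\big)dx\le C\kappa.$$

Hence $\|Z-Z^0\|^2_{L^2(a,b)}\le C\kappa$. Since $Z$ is monotone and $Z^0$ is Lipschitz, a deviation of size $e$ at a point of $[a'',b'']$ forces a deviation of at least $e/2$ on an interval of length $me$. Thus $e^3\le C\kappa$. □

From now on we fix a solution. A node $s$ is called *inner* if $X(s\pm)\in(a'',b'')$. By Lemma 3, the curve with levels in $[a'',b'']$ lies in $\mathcal K$, and its funnels have length at most $C\kappa^{1/3}$. They are admissible, so by Proposition 2(ii) each carries its pulse.

### 3.2. Reformulation of the cost functional

Consider a replacement as in Proposition 2(iii) on an interval where $X$ has values in $[a'',b'']$. By (4), (5) and Fubini's theorem,

$$J(\tilde u)-J(u)=\int_s^{s'}\!\!\int_{X(z)}^{\tilde X(z)}D(z,x)\,dx\,dz-\sum_{\text{new pulses}}G+\sum_{\text{old pulses}}G,\tag{7}$$

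where

$$D(z,x):=k\,\psi_y(x,Y)+\kappa\,r\,q_x.$$

The new control is feasible if $z\ge\bar Z(\tilde X(z))$ on $(s,s')$.

We have $\partial_z(D/k)=-k\psi_{yy}+O(\kappa)\le-m$. Thus $D(\cdot,x)$ has a unique zero $\hat Z(x)$, and $\hat Z=Z_d+O(\kappa)$ in $C^1$. On its graph, $D_x=-D_z\hat Z'$. By continuity,

$$D_z\le-m\quad\text{and}\quad D_x\ge m\qquad\text{wherever }|D|\le m.\tag{8}$$

Put $Z^*:=\max\{\hat Z,\bar Z\}$ and $X^*:=(Z^*)^{-1}$. Both are increasing with slopes in $[m,C]$. For $(z,x)\in\mathcal K$ with $z\ge\bar Z(x)$,

$$D\le-m\,(z-Z^*(x))\ \text{ if }z\ge Z^*(x),\qquad D\ge m\,(Z^*(x)-z)\ \text{ if }z<Z^*(x).\tag{9}$$

So $X^*$ is the best curve if the savings $G$ are ignored. The next lemma says that the optimal curve meets it at every inner node.

LEMMA 4. *Every inner node $s$ satisfies $X(s-)\le X^*(s)\le X(s+)$.*

*Proof.* We show $Z^*(X(s-))\le s\le Z^*(X(s+))$. Suppose that $Z^*(X(s+))<s$. Choose $\xi\in(X(s+),b'')$ with $Z^*(\xi)\le s$, and let $s':=Z_-(\xi)>s$. Replace $X$ by the constant $\xi$ on $(s,s')$, keeping the intervals that carry pulses.

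For $s<z<s'$ and $X(z)\le x\le\xi$ we have $z>s\ge Z^*(x)$. These points are feasible, they lie in $\mathcal K$ by monotonicity of $q$, and $D(z,x)\le-m(z-s)$. Outside the pulses, the inner integral in (7) is therefore negative. For a pulse on $I$, the derivative of its contribution with respect to its level is

$$\int_ID(z,x)\,dz-G_x\le-m\delta^2+C\kappa\delta^2<0.$$

The cost decreases strictly, which is a contradiction.

If $Z^*(X(s-))>s$, choose $\xi\in(a'',X(s-))$ with $Z^*(\xi)\ge s$, and lower $X$ to $\xi$ on $(Z_+(\xi),s)$. Lowering preserves feasibility. Now $D\ge m(s-z)$, and the same contradiction results. □

Define the energy of a pulse by

$$\mathcal E(z_1,z_2,x):=\int_{z_1}^{z_2}W(z,x)\,dz-G(z_1,z_2,x),\qquad W(z,x):=\int_{X^*(z)}^xD(z,\xi)\,d\xi.$$

Lemma 4 shows that $X=X^*$ at all but countably many inner nodes. Together with feasibility, it shows that a funnel with inner end points satisfies

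$$X^*(z_1)\le x\le X^*(z_2),\qquad\bar Z(x)\le z_1.\tag{10}$$

It also yields the following comparison principle, by Proposition 2(iii) and (7).

**(C)** Between two inner nodes $s<s'$, the solution minimizes the sum of the energies of the pulses among all feasible replacements with values in $[X^*(s),X^*(s')]$ that equal $X^*$ outside their pulses.

### 3.3. Necessary optimality conditions

Call $z$ *active* if $z=\bar Z(X^*(z))$. Set

$$\mu(z):=-D(z,X^*(z))\ge0,\qquad c(z):=\kappa\,\Gamma(z,z,X^*(z))-\tfrac12\mu(z)\bar X'(z).\tag{11}$$

At inactive points $\mu=0$, and the last term is understood to be zero. The function $c$ is continuous, and by (6) it is positive at inactive points.

Near a point with $\mu>0$ we have $X^*=\bar X$, and (10) forces $x=\bar X(z_1)$. There $W(z,\bar X(z_1))=\mu(z_1)\bar X'(z_1)(z-z_1)+O((z-z_1)^2)$. Hence

$$E(z_1,z_2):=\mathcal E(z_1,z_2,\bar X(z_1))=\delta^2e(z_1,z_2),\qquad e\text{ smooth},\quad e(z,z)=-c(z).\tag{12}$$

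LEMMA 5. *An inner node $s$ with $c(s)>0$ is isolated in the set of nodes.*

*Proof.* Otherwise there are triples of inner nodes $s_1<s_2<s_3$ tending to $s$. The symbol $o(1)$ refers to this limit. Put $\ell:=s_3-s_1$. Every pulse in $(s_1,s_3)$ satisfying (10) has

$$\mathcal E=-(c(s)+o(1))\,\delta^2.\tag{13}$$

For $\mu(s)>0$ this is (12). For $\mu(s)=0$ it follows from (5), because $|x-X^*(z)|\le C\delta$ and $D=o(1)$.

Apply (C) with a single pulse on $(s_1,s_3)$ at level $X^*(s_1)$. The lengths $\delta_i$ of the funnels in $(s_1,s_3)$ must then satisfy $\sum\delta_i^2\ge(1-o(1))\ell^2$. So the longest funnel has length $\ell-\eta$ with $\eta=o(\ell)$. Since $s_2$ is a node, $\eta>0$.

Let $x$ be the level of this funnel. Enlarge it to $(s_1,s_3)$ and give it the largest level $x'\le x$ with $\bar Z(x')\le s_1$. By (10), $x'\ge X^*(s_1)$ and $x-x'\le C\eta$. We claim that its energy changes by

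$$-(2c(s)+o(1))\,\ell\eta.$$

For $\mu(s)>0$ this follows from (12), since $e$ is Lipschitz. For $\mu(s)=0$ it is the change of $-G$, since $\Gamma$ is Lipschitz. In that case the added intervals and the change of level each alter $\int W$ only by $o(\ell\eta)$.

By (13), deleting the other pulses costs at most $C\eta^2=o(\ell\eta)$. The total energy decreases, contrary to (C). □

The next lemma is the main step. It prevents the region filled with shocks from ending in a last shock.

LEMMA 6. *If both end points of a funnel are inner nodes, then $c>0$ at both of them.*

*Proof.* Let $s$ be an end point. We may assume that $s$ is active. Write $\mu=\mu(s)$, $\lambda=\bar X'(s)$ and $\Gamma_0=\Gamma(s,s,X^*(s))$. By (5) and (10),

$$G_{z_2}=2\kappa\Gamma_0\delta+O(\kappa\delta^2),\qquad-G_{z_1}=2\kappa\Gamma_0\delta+O(\kappa\delta^2),\qquad G_x=O(\kappa\delta^2).$$

*Case $s=z_2$.* From (10) we get $\lambda\delta-C\delta^2\le X^*(s)-x\le C\delta$. We may shorten the pulse slightly at its right end, keep its level, and use $X^*$ on the freed interval. By (C), $\mathcal E_{z_2}\le0$, that is,

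$$\int_x^{X^*(s)}-D(s,\xi)\,d\xi\le2\kappa\Gamma_0\delta+C\kappa\delta^2.\tag{14}$$

The integrand equals $\mu+O(\delta)$, so $\mu\le C(\kappa+\delta)$. Since $\delta\le C\kappa^{1/3}$, (8) applies on the segment of integration and gives $-D(s,\xi)\ge\mu+m(X^*(s)-\xi)$. Inserting this in (14), we obtain

$$\mu\lambda\delta+m\delta^2\le2\kappa\Gamma_0\delta+C(\kappa+\delta)\delta^2.\tag{15}$$

*Case $s=z_1$.* Now (10) gives $x=\bar X(s)$, so $W(s,x)=0$. For small $\eta>0$, use $X^*$ on $(s,s+\eta)$ and a pulse with level $\bar X(s+\eta)$ on $(s+\eta,z_2)$. This replacement is allowed in (C). Differentiation at $\eta=0$ gives

$$\lambda\int_s^{z_2}-D(z,x)\,dz\le-G_{z_1}-\lambda G_x\le2\kappa\Gamma_0\delta+C\kappa\delta^2.$$

Again $\mu\le C(\kappa+\delta)$. Then (8) gives $-D(z,x)\ge\mu+m(z-s)$, and (15) follows.

In both cases the last term of (15) can be absorbed on the left. Hence $2c(s)=2\kappa\Gamma_0-\mu\lambda\ge m\delta>0$. □

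### 3.4. Structure of optimal solutions

Define a function of the data alone by

$$\Theta(x):=-D(\bar Z(x),x)-2\kappa\,\Gamma(\bar Z(x),\bar Z(x),x)\,\bar Z'(x).$$

It differs by $O(\kappa)$ in $C^1$ from $-k\,\psi_y(x,\bar y(x))$, which has the sign of $y_d-\bar y$ and simple zeros at the $x_j$. So $\Theta$ has exactly $N$ zeros $x_j^*=x_j+O(\kappa)$, and they are simple.

THEOREM 7 (Infinitely many shocks). *Let (A1)–(A3) hold and let $\kappa$ and $\|g\|$ be sufficiently small. Then every solution of (P) has the following structure on $[a',b']$.*

*(i) On $\{\Theta>0\}$ we have $y(T,\cdot)=\bar y$. On the corresponding time intervals the control is smooth, with values in $(u_-,u_+)$.*

*(ii) On $\{\Theta<0\}$ the terminal state consists of centered rarefaction waves separated by a locally finite set of shocks. On the corresponding time intervals the control alternates between $u_-$ and $u_+$.*

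*(iii) Each $x_j^*$ is the limit of infinitely many shocks of $y(T,\cdot)$. In particular, the control has infinite total variation.*

*Proof.* Let $\mathcal Z:=Z^*([a',b'])$. By Lemma 3, all nodes within distance $m$ of $\mathcal Z$ are inner. This includes the end points of all funnels whose closure meets $\mathcal Z$ or whose level lies in $[a',b']$.

If $Z^*(x)$ is active, then $c(Z^*(x))=-\Theta(x)/(2\bar Z'(x))$. If it is inactive, then $c(Z^*(x))>0$ and $\Theta(x)<0$. Thus $\{c\le0\}\cap\mathcal Z$ corresponds to $\{\Theta\ge0\}\cap[a',b']$. Its components have length at least $m$, which exceeds the length of the funnels. If the closure of a funnel met one of these components, an end point would lie in it, contrary to Lemma 6.

So all points of $\{c\le0\}\cap\mathcal Z$ are nodes. Lemma 4 and Proposition 2(i) give $X=\bar X$ and $v=q(z,\bar X(z))$ there. This proves (i).

The set of nodes is closed. By Lemma 5 it is locally finite in $\{c>0\}\cap\mathcal Z$. The intervals between consecutive nodes are funnels and carry pulses. This proves (ii).

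Finally, $s_j^*:=Z^*(x_j^*)$ is a boundary point of $\{c>0\}$ that lies in the closure of no funnel. Hence infinitely many funnels accumulate at $s_j^*$. By (10), their levels converge to $x_j^*$. □

THEOREM 8 (Self-similarity). *Under the assumptions of Theorem 7, enumerate the shocks $\xi_1,\xi_2,\dots$ near $x_j^*$ by decreasing distance from $x_j^*$. Then*

$$\lim_{n\to\infty}\frac{\xi_{n+1}-x_j^*}{\xi_n-x_j^*}=\theta:=\sqrt{1-\varrho+\varrho^2}-1+\varrho\in(0,1),$$

*and the ratios of consecutive shock strengths have the same limit. The number $\varrho\in(0,1)$ depends only on $j$ and the data, and*

$$\varrho=\frac{\min\{Z_d'(x_j),\bar Z'(x_j)\}}{\max\{Z_d'(x_j),\bar Z'(x_j)\}}+O(\kappa).\tag{16}$$

*Proof.* **Step 1: expansions.** At $s^*:=s_j^*$ we have $c=0$, so $0<\mu\le C\kappa$, and (12) applies nearby. Let $e_1,e_2$ be the partial derivatives of $e$ at $(s^*,s^*)$. Put $A_R:=e_2-2e_1$ and $A_L:=2e_2-e_1$, so that $A_R-A_L=c'(s^*)\ne0$. As $s\to s^*$ and $\delta,\delta'\to0$,

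$$\begin{aligned}E_{z_2}(s-\delta,s)&=-2c(s)\delta+(A_R+o(1))\delta^2,\\-E_{z_1}(s,s+\delta')&=-2c(s)\delta'+(A_L+o(1))\delta'^2.\end{aligned}\tag{17}$$

The cost of merging two adjacent pulses is smooth and vanishes for $\delta=0$ and for $\delta'=0$. Its Taylor expansion is

$$E(s-\delta,s+\delta')-E(s-\delta,s)-E(s,s+\delta')=\delta\delta'\big(-2c(s)+A_R\delta+A_L\delta'+o(\delta+\delta')\big).\tag{18}$$

Computing the left sides of (17) from $W$ and $G$, as in Lemma 6, gives

$$A_R=\tfrac12D_x\lambda^2+O(\kappa),\qquad A_L=-\tfrac12D_z\lambda+O(\kappa),\qquad\lambda=\bar X'(s^*).$$

Both numbers are positive by (8). Let $A$ be the larger and $B$ the smaller one, and put $\varrho:=B/A$. Since $D_x=-D_zZ_d'+O(\kappa)$ at $(s^*,x_j^*)$, we obtain (16).

**Step 2: conditions at a node.** Let $s_n\to s^*$ be the consecutive nodes in $\{c>0\}$. Put $d_n:=|s_n-s^*|$ and $\theta_n:=d_{n+1}/d_n$, so that $c(s_n)=(A-B+o(1))d_n$. Of the two funnels adjacent to $s_n$, the one nearer to $s^*$ has the coefficient $A$ in (17) and (18), for either sign of $c'(s^*)$.

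By (C), we may move $s_n$, shorten either pulse, or merge the two. Hence the two expressions in (17) are equal and nonpositive, and (18) is nonnegative. Define

$$\alpha(\vartheta):=\frac{1-\vartheta}{1-\varrho},\qquad\beta(\vartheta):=\frac{\varrho\,\alpha(\vartheta)}{\vartheta}.$$

Up to factors $1+o(1)$, we have $\alpha(\theta_n)=A(d_n-d_{n+1})/c(s_n)$ and $\beta(\theta_{n-1})=B(d_{n-1}-d_n)/c(s_n)$. Nonpositivity gives $\beta(\theta_n)\le2+o(1)$. So every limit point of $(\theta_n)$ is at least $\varrho/(2-\varrho)$.

For a limit point $(\theta',\theta'')$ of $(\theta_{n-1},\theta_n)$, the numbers $\alpha=\alpha(\theta'')$ and $\beta=\beta(\theta')$ therefore satisfy

$$\varrho\,\alpha(2-\alpha)=\beta(2-\beta),\qquad\alpha+\beta\ge2,\qquad\alpha\le\frac2{2-\varrho}<2.\tag{19}$$

**Step 3: convergence.** By (19), $\beta>0$. If $\beta<1$, then $\alpha\ge2-\beta>1$, and so $\alpha(2-\alpha)\le\beta(2-\beta)$. This contradicts (19), as $\varrho<1$. Hence $\beta\ge1$, which means $\theta'\le\varrho$.

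All limit points thus lie in $[\varrho/(2-\varrho),\varrho]$. On this interval the functions $\alpha$ and $\beta$ are decreasing and at least $1$. So $F:=\varrho\alpha(2-\alpha)$ and $H:=\beta(2-\beta)$ are strictly increasing.

Let $\theta^+:=\limsup\theta_n$, and choose limit pairs $(\theta',\theta^+)$ and $(\theta^+,\theta'')$. Then

$$F(\theta^+)=H(\theta')\le H(\theta^+)=F(\theta'')\le F(\theta^+).$$

So $F=H$ at $\theta^+$, and in the same way at $\liminf\theta_n$. On $(0,1)$ the equation $F=H$ reduces to $\vartheta^2+2(1-\varrho)\vartheta-\varrho=0$, whose only positive root is $\theta$. Hence $\theta_n\to\theta$.

The shock of a funnel $(z_1,z_2)$ is located at $\bar X(z_1)$ and has strength $\int_{z_1}^{z_2}k\,dz$. Both assertions follow. □

EXAMPLE 9. Take Burgers' equation with $T=3$, $1\le u\le3$, the constraint $y(3,\cdot)\le2$ on $[1,2]$, and

$$J(u)=\frac12\int_1^2\Big(y(3,x)-\frac72+x\Big)^2dx+\frac\kappa2\int_0^3e^{-t}u(t)^2\,dt.$$

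Here $x_1=3/2$, $\bar Z'(x_1)=1/2$ and $Z_d'(x_1)=7/8$. For every small $\kappa>0$, each optimal state has infinitely many shocks. Their limiting ratio is $(\sqrt{37}-3)/7+O(\kappa)$.

REMARK 10. (a) The smallness thresholds depend only on finitely many derivatives of the data and on the margins in the strict inequalities of (A1)–(A3). Theorems 7 and 8 therefore hold on a nonempty set of data $(f,g,\psi,p,\bar y,u_\pm,\kappa)$ that is open in the $C^\infty$ topology, among sources vanishing for $x\le\varepsilon_g$.

(b) For $g=0$, the quantity $\mu/k=-\psi_y-\kappa p$ is the density of the Lagrange multiplier on a smooth contact arc. The usual sign condition requires $\mu\ge0$. Lemma 5 shows that optimality requires the stronger inequality $\mu\ge2\kappa\Gamma/\bar X'>0$.

(c) By (12), replacing all pulses between $s^*$ and $s_n$ by the contact arc raises the cost by $O(d_n^3)$. Each cascade can thus be truncated with an exponentially small loss.

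### 3.5. Nonlinear control costs

The control cost in (P) is affine in the flux, which might itself be regarded as nongeneric. We now remove this feature. Let $g=0$, drop (2), and consider

$$\text{(P}_R)\qquad\min_{u\in U_{ad}}\int_a^b\psi(x,y(T,x;u))\,dx+\kappa\int_0^TR(t,u(t))\,dt.$$

**(A4)** $R$ is smooth and $\partial_v^2R(t,f^{-1}(v))<0$ on $[0,T]\times[v_-,v_+]$. Assumption (A2) holds with $p:=(R(\cdot,u_+)-R(\cdot,u_-))/(v_+-v_-)$. Moreover $y_d>u_-$, the function $x/f'(y_d(x))$ has positive derivative, and $y_d-u_+$ has at least one zero in $[a,b]$. All these zeros are simple and lie in $(a,b)$.

These conditions are open in $(f,\psi,R,u_\pm)$. They hold for the flux, horizon and tracking term of Example 9 with $[u_-,u_+]=[1,2]$ and the strictly convex cost $R=e^{-t}(u+1)^2$.

THEOREM 11. *Let $g=0$, let (A1) and (A4) hold, and let $\kappa$ be sufficiently small. Then $(\mathrm P_R)$ has a solution. Every solution takes only the values $u_\pm$, and its terminal state has infinitely many shocks. The bound on $\kappa$ is locally uniform in the data.*

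*Proof.* We have $R(t,u)\ge R(t,u_-)+p(t)(f(u)-v_-)$, with equality exactly for $u=u_\pm$. It therefore suffices to show that (P) with $\bar y\equiv u_+$ has solutions and that all of them have the stated properties. The two problems then have the same solutions.

We use Proposition 2 with $\nu=0$ and $\delta_0=\infty$. The functions $Z_d$, $D$ and $\hat Z$ are defined by (3) also outside $\mathcal K$, while the graphs of $Z^0$ and $Z^*$ remain in $\mathcal K$. The proofs of Lemmas 3–6 apply without change. Now $\Gamma(z,z,\bar X(z))=0$, so $\{c\le0\}$ is the active set. The proof of Theorem 7(ii) and (iii) applies as well and gives infinitely many shocks.

It remains to show that $v\in\{v_-,v_+\}$ almost everywhere. This holds in all funnels with level in $[a,b]$, by Proposition 2(ii).

Next, Lemmas 4 and 5 used Lemma 3 only to ensure admissibility, which is now automatic. So they hold for all nodes in $(Z_+(a),Z_-(b))$. All but countably many of these nodes are therefore active and satisfy $X=\bar X$, which gives $v=v_+$ at almost all of them.

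Finally, on each of $(0,Z_-(a))$ and $(Z_+(b),T)$, replace $v$ by the function with the same integral that equals first $v_+$ and then $v_-$. This raises the primitive of $v$ on that interval and leaves it unchanged elsewhere. By formula (20) below, $y(T,\cdot)$ is unchanged on $(a,b)$. Since $r'>0$, the cost decreases strictly unless $v$ already has this form. □

## 4. Moreau–Yosida regularization

We return to (A1)–(A3) and consider, for $\gamma>0$,

$$\text{(P}_\gamma)\qquad\min_{u\in U_{ad}}\ J(u)+\frac1{2\gamma}\int_a^b\big(y(T,x;u)-\bar y(x)\big)_+^2\,dx.$$

Solutions exist by Proposition 2(i). For a compact set of piecewise $C^1$ controls, subsequences of solutions converge strongly [18, Theorem 33]. Over $U_{ad}$ this fails.

THEOREM 12. *Let (A1)–(A3) hold and let $S\subset(a',b')$ be a nondegenerate compact interval on which $y_d>\bar y$. For sufficiently small $\kappa$, $\|g\|$ and $\gamma$, every solution $u_\gamma$ of $(\mathrm P_\gamma)$ has the following properties.*

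*(i) The state $y(T,\cdot;u_\gamma)$ has finitely many shocks in $[a',b']$. The same holds if the penalty term is omitted.*

*(ii) At least $m/(\kappa\gamma)$ of these shocks lie in $S$, where the solutions of (P) have none.*

*(iii) $\|u_\gamma-\bar u\|_{L^1(0,T)}\ge m$ for every solution $\bar u$ of (P).*

*The constant $m>0$ does not depend on $\gamma$.*

*Proof.* We have $\psi_y(x,y^0)(y-y^0)+\frac1{2\gamma}(y-\bar y)_+^2\ge-C\gamma$ for all $y$. So the estimate of Lemma 3 holds with $\kappa+\gamma$ in place of $\kappa$. Formula (7) holds with

$$D_\gamma:=D+\gamma^{-1}k\,(Y-\bar y)_+.$$

Let $Z_\gamma(x)$ be the zero of $D_\gamma(\cdot,x)$. Where $\hat Z\ge\bar Z$, it equals $\hat Z$. Elsewhere $Z_\gamma<\bar Z$, and the implicit function theorem, applied to $\gamma D/k+Y-\bar y=0$, gives $Z_\gamma=\bar Z+O(\gamma)$ in $C^1$. Hence $m\le Z_\gamma'\le C$ a.e. Moreover, (9) holds for $D_\gamma$ and $Z_\gamma$ on all of $\mathcal K$, uniformly in $\gamma$.

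Lemmas 4 and 5 and (C) therefore hold with $Z^*=Z_\gamma$, with no feasibility restriction, and with $\mu\equiv0$ and $c>0$. Thus $Z_\gamma([a',b'])$ is covered by the closures of finitely many funnels, each carrying its pulse. Without the penalty, the same argument applies with $y^0=y_d$ and $Z^*=\hat Z$. This proves (i).

For $x$ near $S$ we have $D_\gamma\le-m$ if $z\ge\bar Z(x)$, and $\partial_z(D_\gamma/k)\le-m/\gamma$ if $z<\bar Z(x)$. Therefore

$$|D_\gamma(z,x)|\ge m\min\{1,|z-Z_\gamma(x)|/\gamma\}.$$

Consider a funnel with level $x$ near $S$. On at least half of it, $|x-Z_\gamma^{-1}(z)|\ge m\delta$. Removing its pulse cannot lower the cost, so

$$0\ge\mathcal E\ge m\delta^2\min\{1,\delta/\gamma\}-C\kappa\delta^2.$$

For small $\kappa$ this gives $\delta\le C\kappa\gamma$. The closures of these funnels cover $Z_\gamma(S)$, and a funnel contained in $Z_\gamma(S)$ has its level in $S$. This gives the lower bound in (ii). The solutions of (P) have no shock in $S$ by Theorem 7(i).

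On $Z_\gamma(S)\cap\bar Z(S)$, which has length at least $m$, the flux of $u_\gamma$ takes only the values $v_\pm$. The flux of $\bar u$ lies in $[v_-+\nu,v_+-\nu]$ there. This proves (iii). □

## 5. Conclusion and possible extensions

On open sets of smooth data, optimal boundary control produces infinitely many shocks. For these problems, a finiteness assumption on the optimal state cannot be justified by perturbing the data. In the state constrained case the shocks accumulate geometrically at the points where the multiplier crosses an explicit positive threshold. The cascades can be truncated at exponentially small cost, which supports the use of finitely many switching points as an approximation.

We have not treated large sources or large control costs, and Theorem 7 does not describe the layers near $x=a$ and $x=b$. Control costs that are strictly convex in the flux, controls in the source term, and systems also lie outside the present analysis.

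## Appendix A. Proof of Proposition 2

We repeatedly glue entropy solutions along characteristics on which their traces agree. The result is an entropy solution, and by uniqueness it is the state belonging to its boundary datum.

**Step 1: proof of (i).** In the source-free strip $x\le\varepsilon_g$, let $U$ be a potential with $U_x=y$ and $U_t=-f(y)$. Put $V(z):=U(T-z,0)$, so that $V'=v$. At a point $Q=(t,x)$ of the strip that is not influenced by $u_0$, the Lax formula [12, 13] reads

$$U(Q)=\min_z\{V(z)+K(z;Q)\},\qquad K(z;Q):=(t-T+z)\,f^*\Big(\frac x{t-T+z}\Big).\tag{20}$$

Here $f^*$ is the Legendre transform and $K_z=-f(\mathcal Y(z;Q))$. The feet of genuine backward characteristics through $Q$ are minimizers, and the extreme minimizers are the feet of the extreme characteristics. For $g=0$ this holds up to $x=b$.

Take $Q$ on $\chi_{Z_\pm(x),x}$. Minimality of $Z_\pm(x)$ in (20) gives the assertions about $q$. If $f(u_n)\to f(u)$ weak-$*$, the primitives converge uniformly, and so the minimizers in (20) converge wherever the limit minimizer is unique. The traces on $x=\varepsilon_g$ thus converge a.e. in the domain of dependence of $\{T\}\times[a,b]$. Now $L^1$ stability completes the proof of (i).

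**Step 2: the state of a pulse.** Let $(I,x)$ be admissible, and let $F$ be the region between $\chi_{z_1,x}$ and $\chi_{z_2,x}$. Write $\mathcal Y_i:=\mathcal Y(z_i;\cdot)$. Solve the Rankine–Hugoniot equation

$$\dot\xi=\int_0^1f'\big(\tau\mathcal Y_1(t,\xi)+(1-\tau)\mathcal Y_2(t,\xi)\big)\,d\tau$$

backward from $(T,x)$ until it reaches the line $\xi=\varepsilon_g$ at a point $Q$. Its speed lies between $f'(\mathcal Y_2)$ and $f'(\mathcal Y_1)$, so the curve stays in $F$. The point $Q$ depends smoothly on $(z_1,z_2,x)$ and is symmetric in $z_1,z_2$. For $z_1=z_2$ it lies on $\chi_{z_1,x}$. Hence $f(\mathcal Y(z;Q))=q(z,x)+O(\delta)$ lies in $[v_-+\nu/2,v_+-\nu/2]$ for $z\in I$. If $g=0$, we simply take $Q:=(T,x)$.

Define $\sigma\in I$ by

$$v_+(\sigma-z_1)+v_-(z_2-\sigma)=M:=\int_{z_1}^{z_2}f(\mathcal Y(z;Q))\,dz.$$

Extend $v^\sigma$ by $v_-$ for $z<z_1$ and by $v_+$ for $z>z_2$. Then

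$$h(z):=\int_{z_1}^z\big(v^\sigma(\zeta)-f(\mathcal Y(\zeta;Q))\big)\,d\zeta$$

is nonnegative and vanishes exactly at $z_1$ and $z_2$. By (20), the segments from $(T-z_i,0)$ to $Q$ are genuine characteristics of the source-free solution with this datum.

Let $y^\sigma$ be that solution in the triangle between the two segments. In the rest of $F$, let $y^\sigma$ be $\mathcal Y_1$ to the left and $\mathcal Y_2$ to the right of the triangle and the Rankine–Hugoniot curve. Since $\mathcal Y_1>\mathcal Y_2$, this is an entropy solution in $F$ with boundary flux $v^\sigma$. Both sides of $F$ are genuine characteristics of it.

**Step 3: proof of (5) and (6).** The functions $\sigma$ and $G/\kappa$ are smooth across $z_1=z_2$, with uniformly bounded derivatives up to order three. The difference $\int_{z_1}^{z_2}q\,dz-M$ is $O(\delta^2)$ and changes sign when $z_1$ and $z_2$ are exchanged. It is therefore $O(\delta^3)$. With $q$ and $r'$ evaluated at $z_1$ in the last expression, we get

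$$\frac G\kappa=\int_I(r(z)-r(\sigma))(q-v^\sigma)\,dz+O(\delta^3)=\frac{r'}2\Big[(v_+-q)(\sigma-z_1)^2+(q-v_-)(z_2-\sigma)^2\Big]+O(\delta^3).$$

Since $\sigma-z_1=\delta(q-v_-)/(v_+-v_-)+O(\delta^2)$, Taylor's formula gives (5), (6) and the bound on $\Gamma$.

**Step 4: optimality of the pulse.** Let $y$ have the funnel $I$ with level $x$. Replacing $y$ by $y^\sigma$ in $F$ does not change the terminal state. Put

$$\Delta:=\int_I(v^\sigma-v)\,dz,\qquad\Lambda:=\int_I|z-\sigma|\,|v^\sigma-v|\,dz.$$

The product of $r(z)-r(\sigma)$ and $v-v^\sigma$ is nonnegative. Hence

$$\int_Ir\,(v-v^\sigma)\,dz\ge\Lambda\min r'-|r(\sigma)\Delta|.\tag{21}$$

For $g=0$, conservation gives $\Delta=0$, and (ii) follows. In general it suffices to prove $|\Delta|\le C\|g\|\Lambda$.

Extreme backward characteristics of $y$ from points of $F$ end in $\bar I$. So $\mathcal Y_2\le y\le\mathcal Y_1$ in $F\cap\{\xi\ge\varepsilon_g\}$. There $w:=f(y^\sigma)-f(y)$ is $O(\delta)$, is nonnegative to the left of the shock of $y^\sigma$, and is nonpositive to its right. Let $L_\pm(\xi)$ be the time integrals of the positive and negative parts of $w$ over the section of $F$ at position $\xi$.

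The two solutions agree on the sides of $F$. The balance law and Kružkov's inequality therefore give

$$(L_+-L_-)'=\omega(\xi)(L_+-L_-)+O(\|g\|\delta)(L_++L_-),\qquad(L_++L_-)'\le C(L_++L_-),$$

where $\omega$ is $g_y/f'$ evaluated on $\chi_{z_1,x}$. We have $L_\pm(x)=0$. Also $(L_+-L_-)(\varepsilon_g)=\Delta$, because there is no source in the strip. From now on $L_\pm$ denotes the value at $\varepsilon_g$. Gronwall's lemma yields $|\Delta|\le C\|g\|\delta(L_++L_-)$. As $L_++L_-=2\min\{L_+,L_-\}+|\Delta|$, we obtain

$$|\Delta|\le C\|g\|\,\delta\min\{L_+,L_-\}.\tag{22}$$

Normalize the potentials of $y$ and $y^\sigma$ to agree on $\chi_{z_1,x}$ in the strip, and put $\Phi(z):=\int_{z_1}^z(v^\sigma-v)$. Let $\zeta\in\bar I$ be the foot of a genuine backward characteristic of $y$ through $Q$. By (20),

$$0\le L_+=U^\sigma(Q)-U(Q)=\Phi(\zeta)-h(\zeta),\qquad0\le L_-=\Phi(\zeta)-\Delta-h(\zeta).$$

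Suppose that $\zeta\le\sigma$. On $[z_1,\sigma]$ the function $\Phi$ is nondecreasing and Lipschitz, with $\Phi(z_1)=0$. Moreover $\Phi(\zeta)\ge h(\zeta)\ge\frac\nu2(\zeta-z_1)$ and $\Phi(\zeta)\ge L_+$. Since $\sigma-z_1\ge m\delta$,

$$\Lambda\ge\int_{z_1}^\sigma\Phi\,dz\ge\Phi(\zeta)(\sigma-\zeta)+m\,\Phi(\zeta)^2\ge m\,\Phi(\zeta)(\sigma-z_1)\ge m\delta L_+.$$

If $\zeta\ge\sigma$, the same argument for $\Phi-\Delta$ on $[\sigma,z_2]$ gives $\Lambda\ge m\delta L_-$. With (22), we get $|\Delta|\le C\|g\|\Lambda$. For small $\|g\|$, the right side of (21) is thus at least $m\Lambda$. This proves (ii).

**Step 5: proof of (iii).** First suppose that finitely many selected intervals exhaust $(s,s')$, apart from their end points. Their levels are nondecreasing. So their regions $F$ do not overlap, and they lie between $\chi_{s,X(s-)}$ and $\chi_{s',X(s'+)}$. Use $y^\sigma$ in each of these regions, fill the gaps with the rarefaction waves centered at the end points of the intervals, and keep $y$ elsewhere. Gluing gives the assertion.

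In general, retain the $n$ longest selected intervals, or all of them if there are fewer. Divide the rest of $(s,s')$ into finitely many intervals $(z_1,z_2)$ of length at most $1/n$. The two curved boundaries of $\mathcal K$ are increasing and a positive distance apart. So for large $n$ each new interval has an admissible level in $[\tilde X(z_1+),\tilde X(z_2-)]$.

Apply the finite case to these intervals. The resulting step functions converge to $\tilde X$ almost everywhere. The mean of a pulse is $q+O(\delta)$, and the total length of the discarded intervals tends to zero. Hence the fluxes converge weak-$*$ to the flux described in (iii), and part (i) completes the proof. □
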